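\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_{\theta_*}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\tilde{\mathcal{O}}}
\newcommand{\alg}{\texttt{PSRL-POMDP}}
\newcommand{\sched}{\texttt{SCHED}}

\title{A Short Regret Analysis of Posterior Sampling\\ for Partially Observable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

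\begin{abstract}
An agent in a Partially Observable Markov Decision Process (POMDP) cannot count its visits to
states, although the usual regret analyses depend on those counts. Jafarnia-Jahromi, Jain and
Nayyar replaced them with pseudo-counts in their posterior sampling algorithm \alg{}. Their main
theorem bounds its Bayesian regret over $T$ steps by $\otil(T^{2/3})$, under two assumptions on
belief and kernel estimation. We give a short, self-contained proof of this theorem, for the same
algorithm and assumptions and with smaller constants. The pseudo-counts are handled by one
application of H\"older's inequality. Exponent $3$ gives the original bound, and exponent $2$
gives $\otil(\sqrt T)$, a rate that those authors left for future work. We also shorten their
analysis of finite parameter sets, where the regret turns out to be bounded rather than
logarithmic.
\end{abstract}

\section{Introduction}

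A reinforcement learning agent must control a system while learning its dynamics. Its performance
is measured by regret, the cost it pays in excess of the optimal cost. In a finite Markov Decision
Process (MDP), regret is controlled through visit counts: the error at a state-action pair decays
with the number of visits to it, so the agent cannot meet large errors often.

In a POMDP these counts are hidden. The algorithm \alg{} of \citet{JJN}, henceforth JJN, uses a
\emph{pseudo-count}, an observable upper bound on the conditional mean of the count. JJN consider
average-cost POMDPs with a known observation kernel and an unknown transition kernel. Their main
theorem is a Bayesian regret bound of $\otil(T^{2/3})$ for general parameter sets. They also give a
bound of $\order(\log T)$ for finite, well-separated parameter sets.

In this paper, we prove the main theorem (Theorem~\ref{thm:general} below) without the three
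longest parts of the original argument. Lemma numbers for JJN refer to the arXiv version.
\begin{itemize}
\item \textbf{Pseudo-counts.} JJN prove a tail bound for the ratio of count to pseudo-count, split
the error at a threshold, and optimize the threshold (their Lemmas 4 and C.4). We use only that the
ratio has mean at most one, which is immediate from the definition, and apply H\"older's
inequality. This also removes the loss that led to the exponent $2/3$.
\item \textbf{Episodes.} JJN group episodes into macro episodes in order to count them and to
estimate $\sum_k T_k/\sqrt{t_k}$, where $t_k$ and $T_k$ are the start and length of episode $k$
(their Lemma C.5). We count episodes by the pigeonhole principle. The sum is not needed, because
$t\le 2t_k$ throughout episode $k$.
\item \textbf{Regret decomposition.} JJN expand the errors in the cost and in the law of the next
observation separately (their Lemmas A.1 and C.3). We condition on the hidden state, after which
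both are covered by a single one-step inequality.
\end{itemize}
For finite parameter sets (Theorem~\ref{thm:finite}) we use the Bellman equation of the true model
rather than the sampled one. No decomposition is then needed, and the $\log T$ term disappears. The
original statement of that result needs a correction, which Appendix~\ref{app:compare} explains.
The proofs of the two theorems are independent of each other, and they use nothing from outside
beyond Bayes' rule and textbook inequalities.

\subsection{Related Literature}

Two lines of work are relevant: exploration in MDPs, from which our tools come, and learning in
POMDPs.

\medskip\noindent\textbf{Exploration in MDPs.}
Exchanging the sampled parameter with the true one, and using confidence sets only in the analysis,
are ideas of \citet{RVR} and \citet{ORV}. Telescoping the relative value function and counting
doubling episodes go back at least to \citet{JOA}. The episode schedule, and the comparison of
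average costs in \eqref{eq:gain}, are due to \citet{OGNJ}. We keep these ingredients, as JJN do.
Multiplying and dividing by a visit count before applying Cauchy--Schwarz is also a known device;
see the coverability argument of \citet{XFBJK} and the related index change lemma of \citet{TYJNN}.
Our observation is that it works when the count is hidden and only its conditional mean is
controlled. For finite parameter sets, \citet{Kim} proved exponential posterior concentration and
bounded regret in MDPs; see also \citet{GK}. Our proof in that case combines the fractional moments
of \citet{Chernoff} with the representation of regret by Bellman gaps, as in \citet{BK}.

\medskip\noindent\textbf{Learning in POMDPs.}
The closest work is JJN, and we know of no other proof of their theorems. \citet{XCGZ} obtain regret
$\otil(T^{2/3})$ using spectral estimation and separate exploration phases. \citet{RMR} obtain
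$\otil(\sqrt T)$ with an optimistic algorithm, when all transition probabilities are positive and
the known observation matrices have full column rank. \citet{TYJNN} obtain square-root Bayesian
regret for posterior sampling in episodic POMDPs. These results concern other algorithms under other
hypotheses, and do not imply the theorems below.

\section{Preliminaries}

The sets of states $\calS$, actions $\calA$ and observations $O$ are finite. The cost
$C(s,a)\in[0,1]$ and the observation kernel $\eta(o|s)$ are known. The transition kernel
$\theta(s'|s,a)$ belongs to a set $\Theta$, and $h(\cdot;\theta)$ is the law of the initial state.
We write $z=(s,a)$, $z_t=(s_t,a_t)$ and $N=|\calS||\calA|$. Let $\calF_t$ be generated by
$o_1,a_1,\dots,a_{t-1},o_t$, let $\calF_{t+}$ include $a_t$ as well, and let $\calF_{0+}$ be trivial.

A belief $b$ is a distribution on $\calS$. The law of the next observation and the updated belief are
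\[
P(o|b,a;\theta)=\sum_{s,s'}b(s)\theta(s'|s,a)\eta(o|s'),\qquad
\tau(b,a,o;\theta)(s')\propto\sum_{s}b(s)\theta(s'|s,a)\eta(o|s').
\]
The beliefs under $\theta$ are $h_1^\theta(s)\propto h(s;\theta)\eta(o_1|s)$ and
$h_{t+1}^\theta=\tau(h_t^\theta,a_t,o_{t+1};\theta)$. If a normalizing constant vanishes, any fixed
belief may be used. All functions of $\theta$ are taken to be measurable.

\begin{assumption}[Bellman equation with span at most $H$]\label{ass:bellman}
For each $\theta\in\Theta$ there are a number $J(\theta)$ and a function $v_\theta$ with values in
$[0,H]$ such that $J(\theta)+v_\theta(b)=\min_a Q_\theta(b,a)$ for all beliefs $b$, where
\[
Q_\theta(b,a):=\sum_s b(s)C(s,a)+\sum_o P(o|b,a;\theta)\,v_\theta\big(\tau(b,a,o;\theta)\big).
\]
\end{assumption}
The number $J(\theta)$ is the optimal average cost. It lies in $[0,1]$, since
$\inf v_\theta\le Q_\theta\le 1+\sup v_\theta$.

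\paragraph{The learning protocol.}
The true kernel $\theta_*$ is drawn once from a prior $f$, and $s_1\sim h(\cdot;\theta_*)$. At time
$t$ the agent sees $o_t\sim\eta(\cdot|s_t)$ and chooses $a_t$. It pays the unobserved cost $C(z_t)$,
and the state moves to $s_{t+1}\sim\theta_*(\cdot|z_t)$. With $\Es=\E[\,\cdot\mid\theta_*]$, the
regret is
\[
R_T:=\Es\sum_{t=1}^T\big[C(z_t)-J(\theta_*)\big],
\]
and the Bayesian regret is $\E[R_T]$.

\section{The \alg{} Algorithm}

We recall the algorithm of JJN. Put $\nu_t^\theta:=P(\cdot|h_t^\theta,a_t;\theta)$. The posterior is
computed by
\[
f_1(d\theta)\propto f(d\theta)\sum_s h(s;\theta)\eta(o_1|s),\qquad
f_{t+1}(d\theta)\propto f_t(d\theta)\,\nu_t^\theta(o_{t+1}).
\]
Let $n_t(z):=\sum_{u<t}\one(z_u=z)$ be the hidden visit count.

\begin{definition}\label{def:pseudo}
A pseudo-count assigns to each pair $z$ a non-decreasing sequence of
$\calF_{(t-1)+}$-measurable integers $m_t(z)$ with
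$\E[n_t(z)\mid\calF_{(t-1)+}]\le m_t(z)\le t$.
\end{definition}

\begin{algorithm}[ht]
\caption{\alg{} \citep{JJN}}\label{alg:psrl}
\begin{algorithmic}[1]
\REQUIRE priors $f$ and $h$, a pseudo-count $m$, a schedule \sched
\STATE Set $t=1$ and $T_0=1$, and observe $o_1$
\FOR{episodes $k=1,2,\dots$}
\STATE Set $t_k=t$ and draw $\theta_k\sim f_{t_k}$
\WHILE{$t\le\sched(t_k,T_{k-1})$ and $m_t(z)\le 2m_{t_k}(z)$ for all $z$}
\STATE Play the first minimizer $a_t$ of $Q_{\theta_k}(h_t^{\theta_k},\cdot)$, observe $o_{t+1}$, and
increase $t$ by one
\ENDWHILE
\STATE Set $T_k=t-t_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Any other fixed rule for breaking ties would do. Let $k(t)$ be the episode containing time $t$, and
let $K_T=k(T)$. We cut the last episode off at time $T$, so that $T_1,\dots,T_{K_T}$ are positive
integers with sum $T$.

Let $\calG_t$ be generated by $\calF_t$, $\theta_*$ and the samples $\theta_1,\dots,\theta_{k(t)}$.
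It determines $a_t$. Each sample is drawn from a law that depends only on the observed history, and
each action is a function of that history and the samples. The corresponding factors therefore
cancel in Bayes' rule, which gives
\begin{equation}\label{eq:bayes}
\theta_*\mid\calF_t\sim f_t,\qquad s_t\mid\calG_t\sim h_t^{\theta_*},\qquad
o_{t+1}\mid\calG_t\sim\nu_t^{\theta_*}.
\end{equation}

\section{Finite-Parameter Case ($|\Theta|<\infty$)}

Here the models are assumed to be distinguishable at every step.

\begin{assumption}\label{ass:kl}
There are $\epsilon,d>0$ such that, for all $t$ and all $\theta\ne\theta_*$, the log-likelihood ratio
$\ell_t^\theta:=\ln\big(\nu_t^{\theta_*}(o_{t+1})/\nu_t^\theta(o_{t+1})\big)$, conditionally on
$\calG_t$, has mean at least $\epsilon$ and lies in an interval of length $2d$.
\end{assumption}
The condition on the mean is the Kullback--Leibler separation assumed by JJN. The bound $d$ is absent
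from their assumption, but their proof uses it and their constant $\beta$ is defined in terms of it.
With the same $\beta$, put
\[
\lambda:=\min\Big\{1,\frac{\epsilon}{4d^2}\Big\},\qquad \beta:=\frac{\lambda\epsilon}{2},\qquad
\alpha:=\sum_{\theta\ne\theta_*}\Big(\frac{f(\theta)}{f(\theta_*)}\Big)^{\lambda}.
\]

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:bellman} and~\ref{ass:kl}, Algorithm~\ref{alg:psrl} with
$\sched(t_k,T_{k-1})=2t_k$ and $m_t(z)=t$ satisfies, for every $T$,
\[
R_T\le H+\frac{2\alpha(1+H)}{(1-e^{-\beta})^2}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{lemma}\label{lem:posterior}
$\Es[1-f_t(\theta_*)]\le\alpha e^{-\beta(t-1)}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Fix $\theta\ne\theta_*$ and let $X_t:=(f_t(\theta)/f_t(\theta_*))^\lambda$, so that
$X_{t+1}=X_te^{-\lambda\ell_t^\theta}$. Hoeffding's lemma \citep{Hoeffding} states that
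$\E e^{-\lambda Y}\le e^{-\lambda\E Y+\lambda^2d^2/2}$ when $Y$ lies in an interval of length $2d$.
Hence $\E[X_{t+1}\mid\calG_t]\le e^{-\beta}X_t$. The likelihood ratio of $o_1$ has mean at most one,
so $\Es X_1\le(f(\theta)/f(\theta_*))^\lambda$ by Jensen's inequality. Now use $f_t(\theta)\le X_t$
and sum over $\theta\ne\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $Q,v,h_t$ for the objects of the true model, and let $g_t:=Q(h_t,a_t)-\min_aQ(h_t,a)$. This gap
is at most $1+H$, and it is zero when $\theta_{k(t)}=\theta_*$. By \eqref{eq:bayes} and the Bellman
equation,
\[
\Es g_t=\Es\big[C(z_t)-J(\theta_*)+v(h_{t+1})-v(h_t)\big].
\]
Sum over $t\le T$. The start times $t_k$ are deterministic and distinct, and $T_k\le t_k+1\le2t_k$.
Thus Lemma~\ref{lem:posterior} gives
\[
R_T\le H+(1+H)\sum_{k}2t_k\,\Es[1-f_{t_k}(\theta_*)]
\le H+2\alpha(1+H)\sum_{j\ge1}je^{-\beta(j-1)}.
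\]
The last sum equals $(1-e^{-\beta})^{-2}$.
\end{proof}

\section{General Case ($|\Theta|=\infty$)}

Now $\Theta$ is arbitrary. Define the belief error and the kernel error at time $t$ by
\[
D_t:=\big\|h_t^{\theta_*}-h_t^{\theta_{k(t)}}\big\|_1,\qquad
\Delta_t:=\big\|\theta_*(\cdot|z_t)-\theta_{k(t)}(\cdot|z_t)\big\|_1 .
\]
Both are at most $2$. The next two assumptions are those of JJN. They are made for each
$\delta\in(0,1)$, with constants $K_1,K_2$ that are polynomial in $|\calS|,|\calA|,|O|$ and
$\log(T/\delta)$.

\begin{assumption}\label{ass:belief}
For each $t\le T$, with probability at least $1-\delta$, we have $\E[D_t]\le K_1/\sqrt{t_{k(t)}}$.
\end{assumption}
The expectation here may also be read as conditional on any $\sigma$-algebra. The proof covers all
such readings.

\begin{assumption}\label{ass:kernel}
There are $\calF_t$-measurable estimators $\hat\theta_t$ such that, with probability at least
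$1-\delta$, we have $\theta_*\in B_t$ for all $t\le T$, where
\[
B_t:=\Big\{\theta:\ \|\theta(\cdot|z)-\hat\theta_t(\cdot|z)\|_1\le
\frac{K_2}{\sqrt{\max\{1,m_t(z)\}}}\ \text{ for all }z\Big\}.
\]
\end{assumption}
As JJN do, we take $K_1$ at $\delta_1=1/(2T\max\{1,H\})$ and $K_2$ at $\delta_2=1/(4T^2)$.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:bellman}, \ref{ass:belief} and~\ref{ass:kernel},
Algorithm~\ref{alg:psrl} with $\sched(t_k,T_{k-1})=t_k+T_{k-1}$ and any pseudo-count satisfies
\begin{align*}
\E[R_T]\le{}&3HK_2\min\Big\{(NT)^{2/3},\ N\sqrt{T(1+\ln T)}\Big\}\\
&+(1+H)\Big(\sqrt{2T(1+N\log_2(T+1))}+K_1\sqrt{2T}+1\Big).
\end{align*}
\end{theorem}
The first entry of the minimum gives the bound $\otil(HK_2(|\calS||\calA|T)^{2/3})$ of JJN. Each term
is at most the corresponding term of their explicit bound (Appendix~\ref{app:compare}). The second
entry shows that the regret is $\otil(\sqrt T)$.

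\subsection{Proof of Theorem~\ref{thm:general}}

We first bound the regret of a single step by the two errors.

\begin{lemma}\label{lem:step}
For each $t$, writing $\theta=\theta_{k(t)}$,
\[
\E\big[C(z_t)-J(\theta)+v_\theta(h_{t+1}^\theta)-v_\theta(h_t^\theta)\big]
\le\tfrac{1+H}{2}\,\E D_t+\tfrac H2\,\E\Delta_t .
\]
\end{lemma}
\begin{proof}
Define the $\calG_t$-measurable functions
\[
u(s'):=\sum_o\eta(o|s')\,v_\theta\big(\tau(h_t^\theta,a_t,o;\theta)\big),\qquad
q(s):=C(s,a_t)+\langle\theta(\cdot|s,a_t),u\rangle,
\]
with values in $[0,H]$ and $[0,1+H]$. The means of a $[0,c]$-valued function under two distributions
differ by at most $c/2$ times their $\ell_1$ distance. Using this twice, the second time with
\eqref{eq:bayes},
\begin{align*}
\E\big[C(z_t)+v_\theta(h_{t+1}^\theta)\mid\calG_t,s_t\big]
&=C(z_t)+\langle\theta_*(\cdot|z_t),u\rangle\le q(s_t)+\tfrac H2\Delta_t,\\
\E[q(s_t)\mid\calG_t]&=\langle h_t^{\theta_*},q\rangle\le\langle h_t^\theta,q\rangle+\tfrac{1+H}2D_t .
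\end{align*}
Finally, $\langle h_t^\theta,q\rangle=Q_\theta(h_t^\theta,a_t)=J(\theta)+v_\theta(h_t^\theta)$ by the
choice of $a_t$.
\end{proof}

The next lemma is the only place where pseudo-counts are compared with true counts.

\begin{lemma}\label{lem:holder}
$\displaystyle W:=\E\sum_{t=1}^T\frac1{\sqrt{1+m_t(z_t)}}
\le\min\Big\{(2NT)^{2/3},\ N\sqrt{T(1+\ln T)}\Big\}$.
\end{lemma}
\begin{proof}
Let $x_t:=1+n_t(z_t)$ and $y_t:=1+m_t(z_t)$. Conditioning each summand on $\calF_{(t-1)+}$ and using
Definition~\ref{def:pseudo}, we get
\[
\E\frac{x_t}{y_t}\le\sum_z\E\frac{1+n_t(z)}{1+m_t(z)}\le N .
\]
For $p\ge2$ we have $y_t^{-1/2}\le y_t^{-1/p}=(x_t/y_t)^{1/p}x_t^{-1/p}$. So H\"older's inequality gives
\[
W\le(NT)^{1/p}\Big(\E\sum_{t=1}^Tx_t^{-1/(p-1)}\Big)^{1-1/p}.
\]
At the successive visits to any one pair, $x_t$ takes the values $1,2,3,\dots$. Hence
$\sum_tx_t^{-1/2}\le2\sum_z\sqrt{n_{T+1}(z)}\le2\sqrt{NT}$ and $\sum_tx_t^{-1}\le N(1+\ln T)$.
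Take $p=3$ and $p=2$.
\end{proof}

Since $t_1=T_0=1$, the schedule gives
\begin{equation}\label{eq:schedule}
t_k=T_0+\dots+T_{k-1},\qquad T_k\le T_{k-1}+1,\qquad t\le2t_{k(t)} .
\end{equation}

\begin{lemma}\label{lem:episodes}
$K_T\le\sqrt{2TM}$, where $M:=1+N\log_2(T+1)$.
\end{lemma}
\begin{proof}
For $1\le k<K_T$, either $T_k=T_{k-1}+1$, or $m_{t_{k+1}}(z)\ge2m_{t_k}(z)+1$ for some $z$. In the
second case $1+m_t(z)$ has at least doubled. This quantity is non-decreasing and stays in $[1,T+1]$,
so the second case occurs at most $M-1$ times in all. Therefore no value appears more than $M$ times
among the positive integers $T_0,\dots,T_{K_T-1}$. The $j$th smallest of them is then at least $j/M$,
and summing gives $T\ge t_{K_T}\ge K_T^2/(2M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sums over $k$ run from $1$ to $K_T$, and sums over $t$ from $1$ to $T$. Sum Lemma~\ref{lem:step}
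over $t$. The value terms telescope within each episode, so
\begin{equation}\label{eq:regret}
\E[R_T]\le H\,\E K_T+\E\sum_kT_k\big[J(\theta_k)-J(\theta_*)\big]
+\tfrac{1+H}2\sum_t\E D_t+\tfrac H2\sum_t\E\Delta_t .
\end{equation}
The event $\{t_k=t\}$ belongs to $\calF_t$. On it, both $\theta_k$ and $\theta_*$ have law $f_t$ given
$\calF_t$. Summing over $k,t\le T$, we get
\begin{equation}\label{eq:swap}
\E\sum_k\phi_k(\theta_k)=\E\sum_k\phi_k(\theta_*)
\end{equation}
for bounded functions $\phi_k$ determined by the observed history at time $t_k$. We now bound the
three sums in \eqref{eq:regret}.

\emph{Average costs.} By \eqref{eq:schedule}, \eqref{eq:swap} and $0\le J\le1$,
\begin{equation}\label{eq:gain}
\E\sum_kT_kJ(\theta_k)\le\E\sum_k(T_{k-1}+1)J(\theta_k)
=\E\big[(t_{K_T}+K_T)J(\theta_*)\big]\le T\,\E J(\theta_*)+\E K_T .
\end{equation}
So the first sum contributes at most $\E K_T$.

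\emph{Beliefs.} Assumption~\ref{ass:belief}, $t\le2t_{k(t)}$ and $D_t\le2$ give
$\E D_t\le K_1\sqrt{2/t}+2\delta_1$. So the second sum contributes at most $(1+H)K_1\sqrt{2T}+1$.

\emph{Kernels.} By \eqref{eq:swap} and Assumption~\ref{ass:kernel},
$\E\sum_k\one(\theta_k\notin B_{t_k})=\E\sum_k\one(\theta_*\notin B_{t_k})\le T\delta_2$.
Outside an event of probability at most $2T\delta_2=1/(2T)$, we thus have
$\theta_k,\theta_*\in B_{t_k}$ for every $k\le K_T$. In that case, since $m_t\le2m_{t_{k(t)}}$,
\[
\Delta_t\le\frac{2K_2}{\sqrt{\max\{1,m_{t_{k(t)}}(z_t)\}}}\le\frac{2\sqrt3\,K_2}{\sqrt{1+m_t(z_t)}} .
\]
On the exceptional event, $\sum_t\Delta_t\le2T$. So the third sum contributes at most
$\sqrt3\,HK_2W+H/2$.

Altogether,
\[
\E[R_T]\le\sqrt3\,HK_2W+(1+H)\big(\E K_T+K_1\sqrt{2T}+1\big).
\]
Apply Lemmas~\ref{lem:holder} and~\ref{lem:episodes}, and note that $\sqrt3\cdot2^{2/3}<3$.
\end{proof}

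\section{Conclusions}

We have proved the main theorem of JJN from a one-step Bellman inequality, H\"older's inequality and
a pigeonhole count, together with the standard posterior sampling identity. The same proof gives
regret $\otil(\sqrt T)$ for the unchanged algorithm. Like the original result,
Theorem~\ref{thm:general} is conditional on Assumptions~\ref{ass:belief} and~\ref{ass:kernel}, and we
have not addressed when they hold. With perfect observation and $m_t=n_t$, the ratio $x_t/y_t$ in
Lemma~\ref{lem:holder} equals one, and the factor $N$ in the square-root bound becomes $\sqrt N$. We
do not know whether the regret bound admits this improvement when states are hidden.

\appendix

\section{Comparison with the Original Statements}\label{app:compare}

Nothing in this appendix is used in the proofs. We compare with the arXiv version of JJN. The
logarithms in their bounds come from counting doublings, and we read them in base $2$.

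\subsection{The General Case}

The explicit bound in Appendix C.1 of JJN is
\begin{align*}
&12HK_2(NT)^{2/3}+(1+H)\sqrt{2T(1+N\log(T+1))}\\
&\qquad+7(1+H)K_1\sqrt{2T}\,\big(1+N\log(T+1)\big)\log\sqrt{2T}+2+H .
\end{align*}
Theorem~\ref{thm:general} replaces $12$ by $3$ and $2+H$ by $1+H$. It keeps the second term, and it
removes the factor $7(1+N\log(T+1))\log\sqrt{2T}\ge1$ from the third.

\subsection{The Finite-Parameter Case}

Theorem 1 of JJN states that $R_T\le H\log T+4(1+H)/(1-e^{-\beta})^2$. Its proof takes $\epsilon$
uniform over histories, bounds the centered log-likelihood ratios by $d$, and sets
$\beta=\min\{\epsilon/2,\epsilon^2/(8d^2)\}$. These conditions imply Assumption~\ref{ass:kl}. The
proof also carries the factor
\[
\alpha_0=2\max\Big\{\max_\theta\frac{1-f(\theta)}{f(\theta)},\ 2(|\Theta|-1)\Big\}
\]
on the second term, but omits it in the last line. Since $x^\lambda\le1+x$, we have
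$\alpha\le\alpha_0$. So for $T\ge2$, Theorem~\ref{thm:finite} implies their bound with $\alpha_0$
restored. It also implies the printed bound if $\beta$ is allowed to be a smaller constant that
depends on the prior.

Some dependence on the prior is necessary. Take $\calS=\calA=O=\{0,1\}$, $o_t=s_t$ and $C(s,a)=s$,
and let $s_1=1$ with probability $1/3$. Under model $i\in\{0,1\}$, the next state is $1$ with
probability $1/3$ if $a=i$, and with probability $2/3$ otherwise. For every prior,
Assumptions~\ref{ass:bellman} and~\ref{ass:kl} hold with $J=1/3$, $v(b)=b(1)$, $H=1$,
$\epsilon=\frac13\ln2$ and $d=\ln2$. Each observation changes the posterior odds by a factor of two.
Fix $T$ and let $f(\theta_*)\to0$. With probability tending to one, every sample up to time $T$ is
the wrong model, so $R_T\to(T-1)/3$. For large $T$ this exceeds the printed bound.

\end{document}
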